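\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\weakto}{\rightharpoonup}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\id}{Id}

\title{A short convergence proof for the inertial\\ forward-backward algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short proof of the theorem of Lorenz and Pock on the weak
  convergence of the preconditioned inertial forward-backward algorithm. We
  follow the point at which the iterates would come to rest under inertia
  alone. This point obeys a one-step recursion, so the classical argument for
  the method without inertia applies to it. The second-order difference
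  inequality of Alvarez and Attouch and the lemma used to solve it are no
  longer needed. The proof asks only that the inertial terms be square
  summable. It also gives the a-priori rule of Lorenz and Pock without any
  monotonicity of the parameters. We make explicit three assumptions that the
  original statement omits, and show that it is false without any one of them.
\end{abstract}

\section{Introduction}

Let $A$ and $B$ be maximal monotone operators on a real Hilbert space $X$, with
$B$ single-valued. Many convex minimization and saddle-point problems take the
form
\begin{equation}\label{eq:problem}
  \text{find } x\in X \text{ such that } 0\in A(x)+B(x).
\end{equation}
Lorenz and Pock~\cite{LP} introduced a widely used inertial method for this
problem. The purpose of this note is to simplify the proof that it converges.

\subsection{Splitting methods}

The forward-backward method~\cite{LionsMercier,Tseng} iterates
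$x^{k+1}=(\id+\lambda_kA)^{-1}(\id-\lambda_kB)(x^k)$. For co-coercive $B$ its
analysis has two parts. First one expands a square, to see that
$\norm{x^k-z}^2$ decreases for every solution $z$ and that the decrease controls
the residual. Then one checks that weak cluster points are solutions and
concludes by the argument of Opial~\cite{Opial}. It is well known that a
summable error in the first part does no harm. This is called quasi-Fej\'er
monotonicity~\cite{Combettes}.

\subsection{Inertial methods}

Inertial methods, which go back to Polyak~\cite{Polyak}, start each step from
the point $y^k=x^k+\alpha_k(x^k-x^{k-1})$. Now $h_k=\norm{x^k-z}^2$ need not
decrease. For the proximal point method, Alvarez and Attouch~\cite{AA} derived
instead the second-order inequality
\begin{equation}\label{eq:second-order}
  h_{k+1}-h_k\le\alpha_k(h_k-h_{k-1})+2\alpha_k\norm{x^k-x^{k-1}}^2 .
\end{equation}
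To use it, one takes positive parts of the increments of $h_k$, proves that they
are summable, and deduces that $h_k$ converges. One then returns to a sharper
form of~\eqref{eq:second-order} to show that the residual vanishes.

This has become the standard route. It is taken by Moudafi and Oliny~\cite{MO},
by Lorenz and Pock~\cite{LP}, and in the more general frameworks
of~\cite{Mainge,CG,AC19,MFP,MRV}. A particularly compact version is that of
Maul\'en, Fierro and Peypouquet~\cite{MFP}, who assume nondecreasing $\alpha_k$
subject to an a-priori bound. Malitsky and Tam~\cite{MT} give a different
argument for a related method with small constant inertia. The main theorem
of~\cite{LP}, in contrast, allows $\alpha_k$ to vary irregularly below any bound
$\alpha<1$, subject to a summability condition.

\subsection{Auxiliary sequences}

In convex minimization, momentum methods are often analyzed through a second,
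longer extrapolation of the iterates~\cite{Nesterov,BT}. The one we use is not
new. It turns the heavy ball method into a gradient recursion in the work of
Ghadimi, Feyzmahdavian and Johansson~\cite{GFJ} and of Sebbouh, Gower and
Defazio~\cite{SGD}. Its weights for general $\alpha_k$ are those of Attouch and
Cabot~\cite{AC18}. In these papers the extrapolated point enters an energy
together with function values. For monotone inclusions, the same or similar
weights have served to sum~\eqref{eq:second-order}, see~\cite{AC19,CG}.

Our observation is that the extrapolated sequence is by itself quasi-Fej\'er
monotone as soon as its distance from $x^k$ is square summable. It can therefore
replace~\eqref{eq:second-order} and everything built on it. Treating the true
iterates as a perturbation of a simpler sequence is in the spirit
of~\cite{Mania}. The other ingredients of the proof, namely the estimate for $A$
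and $B$ and the passage to the limit, are the usual ones for the method without
inertia.

\subsection{Content}

Section~\ref{sec:main} proves the main theorem of~\cite{LP}, then its a-priori
version, and discusses the assumptions. Apart from Minty's theorem, which makes
the algorithm well defined, it uses only elementary Hilbert space theory.
Section~\ref{sec:saddle} records the consequence for saddle-point problems, and
Section~\ref{sec:conclusion} concludes.

\section{The algorithm and its convergence}\label{sec:main}

A bounded selfadjoint linear map $M$ is called positive definite if
$M\ge m\id$ for some $m>0$, so that $M^{-1}$ is defined on all of $X$. We write
$\scp{x}{y}_M=\scp{Mx}{y}$ and $\norm{x}_M^2=\scp{Mx}{x}$. This norm is
equivalent to the norm of $X$.

Throughout this section, $A:X\rightrightarrows X$ and $B:X\to X$ are maximal
monotone, $Z=(A+B)^{-1}(0)$, and $M$ and $L$ are positive definite. As
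in~\cite{LP}, co-coercivity is required only relative to the solutions:
\begin{equation}\label{eq:coco}
  \scp{B(x)-B(z)}{x-z}\ge\norm{B(x)-B(z)}_{L^{-1}}^2
  \qquad\text{for all }x\in X,\ z\in Z.
\end{equation}
Given $x^{-1}=x^0\in X$ and step sizes $\lambda_k>0$, the algorithm is
\begin{equation}\label{eq:alg}
  \begin{cases}
    y^k=x^k+\alpha_k(x^k-x^{k-1}),\\
    x^{k+1}=(M+\lambda_kA)^{-1}(M-\lambda_kB)(y^k).
  \end{cases}
\end{equation}
By Minty's theorem~\cite{Minty}, applied in the inner product
$\scp{\cdot}{\cdot}_M$, the map $(M+\lambda_kA)^{-1}$ is single-valued and
everywhere defined.

The following result is~\cite[Theorem~1]{LP}, with two differences.
Condition~(ii) has $\alpha_k^2$ where the original has $\alpha_k$, so it is
implied by the original condition. Also, we state that $Z\neq\emptyset$, and
that the positivity of $\lambda_k$ and of $S_k$ is uniform in $k$.
Remark~\ref{rem:needed} shows that none of these three corrections can be left
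out.

\begin{theorem}\label{thm:main}
  Let $Z\ne\emptyset$, $\inf_k\lambda_k>0$ and $0\le\alpha_k\le\alpha<1$.
  Suppose that
  \begin{enumerate}[(i)]
  \item $S_k=M-\frac{\lambda_k}{2}L\ge\kappa M$ for some $\kappa>0$ and all $k$,
  \item $\sum_k\alpha_k^2\norm{x^k-x^{k-1}}_M^2<\infty$.
  \end{enumerate}
  Then the sequence $x^k$ defined by~\eqref{eq:alg} converges weakly to a point
  of $Z$.
\end{theorem}

\begin{proof}
  \emph{Removing the inertia.} Put $g^k=y^k-x^{k+1}$ and
  \[
    s_k=1+\alpha_{k+1}+\alpha_{k+1}\alpha_{k+2}+\cdots,\qquad
    e^k=s_k(y^k-x^k),\qquad u^k=x^k+e^k .
  \]
  Since $1\le s_k\le1/(1-\alpha)$, condition (ii) says that
  $\sum_k\norm{e^k}_M^2<\infty$. From $s_k=1+\alpha_{k+1}s_{k+1}$ we get
  $u^{k+1}=x^k+s_k(x^{k+1}-x^k)$, and therefore
  \begin{equation}\label{eq:one-step}
    u^{k+1}=u^k-s_kg^k .
  \end{equation}

  \emph{The Fej\'er estimate.} Fix $z\in Z$ and put $b^k=B(y^k)-B(z)$. We have
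  \begin{equation}\label{eq:incl}
    \lambda_k^{-1}Mg^k-B(y^k)\in A(x^{k+1}),\qquad -B(z)\in A(z).
  \end{equation}
  Using first the monotonicity of $A$, then~\eqref{eq:coco}, and finally (i), we
  find
  \begin{align*}
    \norm{g^k}_M^2+2\scp{g^k}{x^{k+1}-z}_M
    &\ge\norm{g^k}_M^2+2\lambda_k\scp{b^k}{y^k-z-g^k}\\
    &\ge\norm{g^k}_M^2+2\lambda_k\norm{b^k}_{L^{-1}}^2-2\lambda_k\scp{b^k}{g^k}\\
    &=\norm{g^k}_{S_k}^2+2\lambda_k\norm{b^k-\tfrac12Lg^k}_{L^{-1}}^2
     \;=:\;r_k\;\ge\;\kappa\norm{g^k}_M^2 .
  \end{align*}
  Let $\phi^k=\norm{u^k-z}_M^2$. Expanding the square by means
  of~\eqref{eq:one-step} gives
  \begin{equation}\label{eq:key}
    \begin{split}
      \phi^k-\phi^{k+1}
      &=s_k\big(s_k\norm{g^k}_M^2+2\scp{g^k}{x^{k+1}+e^{k+1}-z}_M\big)\\
      &\ge s_k\big(r_k+(s_k-1)\norm{g^k}_M^2+2\scp{g^k}{e^{k+1}}_M\big).
    \end{split}
  \end{equation}
  By Young's inequality,
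  $2\scp{g^k}{e^{k+1}}_M\ge-\frac12r_k-\frac2\kappa\norm{e^{k+1}}_M^2$. Hence,
  with $C=2/(\kappa(1-\alpha))$,
  \[
    \phi^{k+1}+\tfrac12r_k\le\phi^k+C\norm{e^{k+1}}_M^2 .
  \]
  So the nonnegative sequence $\phi^k+C\sum_{j>k}\norm{e^j}_M^2$ drops by at
  least $r_k/2$ at step $k$. It follows that $\phi^k$ converges and that
  $r_k\to0$. Since $e^k\to0$ and $\inf_k\lambda_k>0$, we obtain for every
  $z\in Z$ that
  \begin{equation}\label{eq:limits}
    \lim_k\norm{x^k-z}_M\ \text{exists},\qquad g^k\to0,\qquad B(y^k)\to B(z).
  \end{equation}

  \emph{Passing to the limit.} The sequence $x^k$ is bounded, so it has weak
  cluster points. Let $x^{k_j+1}\weakto\bar x$. Then also
  $y^{k_j}\weakto\bar x$. The graph of a maximal monotone operator is
  sequentially closed under weak convergence of the arguments and strong
  convergence of the values, because the monotonicity inequality against any
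  point of the graph survives such limits. Thus \eqref{eq:limits}
  and~\eqref{eq:incl} give $B(\bar x)=B(z)$ and $-B(z)\in A(\bar x)$, whence
  $\bar x\in Z$. If $\hat x$ is another weak cluster point, then
  $\norm{x^k-\hat x}_M^2-\norm{x^k-\bar x}_M^2$ converges by~\eqref{eq:limits},
  and hence so does $\scp{x^k}{\bar x-\hat x}_M$. Comparing its limits along the
  two subsequences gives $\norm{\bar x-\hat x}_M^2=0$. Therefore
  $x^k\weakto\bar x$.
\end{proof}

Condition (ii) refers to the iterates. For small $\alpha$ it holds
automatically, as one sees by summing the same inequality~\eqref{eq:key}.

\begin{theorem}\label{thm:apriori}
  Let $Z\ne\emptyset$, $\inf_k\lambda_k>0$, $\lambda_k\le\lambda$ and
  $0\le\alpha_k\le\alpha<1$. Suppose that for some $\varepsilon>0$
  \begin{equation}\label{eq:apriori}
    (1-3\alpha)M-(1-\alpha)^2\tfrac{\lambda}{2}L\ge\varepsilon M .
  \end{equation}
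  Then
  $\sum_k\norm{x^k-x^{k-1}}_M^2\le\frac{1-\alpha}{\varepsilon}\norm{x^0-z}_M^2$
  for every $z\in Z$, and $x^k$ converges weakly to a point of $Z$.
\end{theorem}

\begin{proof}
  Since $(1-\alpha)^2-(1-3\alpha)=\alpha(1+\alpha)$,
  assumption~\eqref{eq:apriori} gives (i) with
  \[
    \kappa=\frac{c}{1-\alpha},\qquad\text{where}\quad
    c=\frac{\alpha(1+\alpha)+\varepsilon}{1-\alpha}.
  \]
  We may therefore use~\eqref{eq:key}, whose derivation did not involve (ii).
  Write $D_k=\norm{x^k-x^{k-1}}_M^2$ and $t_k=\alpha_ks_k$, so that
  \[
    s_k=1+t_{k+1},\qquad \alpha_kt_{k+1}=t_k-\alpha_k,\qquad
    0\le t_k\le\frac{\alpha}{1-\alpha}\le c .
  \]
  We use the relation $x^{k+1}-x^k=\alpha_k(x^k-x^{k-1})-g^k$ twice. By
  convexity of the squared norm it gives
  $D_{k+1}\le\alpha_kD_k+\norm{g^k}_M^2/(1-\alpha_k)$, and hence
  $r_k\ge c(D_{k+1}-\alpha_kD_k)$. Together with $e^{k+1}=t_{k+1}(x^{k+1}-x^k)$
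  it gives
  \[
    (s_k-1)\norm{g^k}_M^2+2\scp{g^k}{e^{k+1}}_M=t_{k+1}(\alpha_k^2D_k-D_{k+1}).
  \]
  Inserting both into~\eqref{eq:key}, we obtain
  \[
    \phi^k-\phi^{k+1}\ge(1+t_{k+1})(c-t_{k+1})D_{k+1}-t_k(c-t_k+\alpha_k)D_k .
  \]
  Sum over $k=0,\dots,n$. We have $D_0=0$, and the coefficient of $D_{n+1}$ is
  nonnegative. For $1\le k\le n$ the coefficient of $D_k$ is
  $c-(1+\alpha_k)t_k\ge\varepsilon/(1-\alpha)$. Thus
  \[
    \frac{\varepsilon}{1-\alpha}\sum_{k=1}^nD_k\le\phi^0=\norm{x^0-z}_M^2 .
  \]
  In particular (ii) holds, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}\label{rem:needed}
  As printed, \cite[Theorem~1]{LP} asks only that $\lambda_k>0$ and that $S_k$
  be positive definite for each $k$ separately, and it leaves $Z\ne\emptyset$
  implicit. Clearly a solution must exist, which fails for $A=0$ and a nonzero
  constant $B$. For the step sizes, take $X=\R$, $A=0$, $B=M=L=\id$,
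  $\alpha_k=0$ and $x^0=1$. Then $Z=\{0\}$ and $x^{k+1}=(1-\lambda_k)x^k$, so
  that
  \[
    x^k=\frac{k+2}{2(k+1)}\quad\text{if }\lambda_k=\frac1{(k+2)^2},\qquad
    x^k=(-1)^k\frac{k+2}{2(k+1)}\quad\text{if }\lambda_k=2-\frac1{(k+2)^2}.
  \]
  Both choices satisfy the printed assumptions. The first violates only our
  assumption $\inf_k\lambda_k>0$, and its limit is not a solution. The second
  violates only the uniformity in (i), and it has no limit. For a constant step
  size, both uniformity assumptions follow from the printed ones.
\end{remark}

\begin{remark}
  In~\cite[Theorem~2]{LP} the sequences $\alpha_k$ and $\lambda_k$ are
  nondecreasing, and each pair $(\alpha_k,\lambda_k)$
  satisfies~\eqref{eq:apriori} with the same $\varepsilon$. Both sequences are
  then bounded, their limits satisfy~\eqref{eq:apriori}, and
  $\inf_k\lambda_k=\lambda_0>0$. So Theorem~\ref{thm:apriori} contains that
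  result and shows that monotonicity is unnecessary. Other conditions that go
  beyond nondecreasing $\alpha_k$ can be found in~\cite{AC19,MRV}.
\end{remark}

\begin{remark}
  The point
  $u^k=x^k+(\alpha_k+\alpha_k\alpha_{k+1}+\cdots)(x^k-x^{k-1})$ is the limit
  that the iterates would have if $A$ and $B$ were switched off from step $k$
  on. Inertia does not move this point, which explains~\eqref{eq:one-step}. It
  depends on future parameters, but it occurs only in the proof, so the
  $\alpha_k$ may still be chosen during the run. For example, (ii) is ensured by
  keeping $k\,\alpha_k\norm{x^k-x^{k-1}}_M$ bounded.
\end{remark}

\section{Application to saddle-point problems}\label{sec:saddle}

For completeness we recall from~\cite{LP} how these theorems apply to an
inertial version of the primal-dual method of Chambolle and Pock~\cite{CP}. Let
$K:X\to Y$ be a bounded linear map between real Hilbert spaces, and consider
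\begin{equation}\label{eq:saddle}
  \min_{x\in X}\max_{p\in Y}\ G(x)+Q(x)+\scp{Kx}{p}-F^*(p)-P^*(p).
\end{equation}
Here $G$ and $F^*$ are proper, convex and lower semicontinuous. The functions
$Q$ and $P^*$ are convex and differentiable, and their gradients have Lipschitz
constants $L_Q,L_P>0$. For $w^k=(x^k,p^k)$, $w^{-1}=w^0$ and $\tau,\sigma>0$,
the method reads
\begin{equation}\label{eq:pd}
  \begin{cases}
    (\xi^k,\zeta^k)=w^k+\alpha_k(w^k-w^{k-1}),\\
    x^{k+1}=(\id+\tau\partial G)^{-1}
      \big(\xi^k-\tau\nabla Q(\xi^k)-\tau K^*\zeta^k\big),\\
    p^{k+1}=(\id+\sigma\partial F^*)^{-1}
      \big(\zeta^k-\sigma\nabla P^*(\zeta^k)+\sigma K(2x^{k+1}-\xi^k)\big).
  \end{cases}
\end{equation}

\begin{theorem}
  Suppose that~\eqref{eq:saddle} has a saddle point, that
  $0\le\alpha_k\le\alpha<1$, and that
  \begin{equation}\label{eq:steps}
    \theta\tau L_Q<1,\qquad\theta\sigma L_P<1,\qquad
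    \norm{K}^2<\big(\tfrac1\tau-\theta L_Q\big)\big(\tfrac1\sigma-\theta L_P\big).
  \end{equation}
  Then $w^k$ converges weakly to a saddle point in each of the following cases:
  \begin{enumerate}[(a)]
  \item $\theta=\frac12$ and $\sum_k\alpha_k^2\norm{w^k-w^{k-1}}^2<\infty$;
  \item $\alpha<\frac13$ and $\theta=\frac{(1-\alpha)^2}{2(1-3\alpha)}$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Method~\eqref{eq:pd} is~\eqref{eq:alg} on $X\times Y$ with $\lambda_k=1$,
  $B(x,p)=(\nabla Q(x),\nabla P^*(p))$ and
  \[
    A=\begin{bmatrix}\partial G&K^*\\-K&\partial F^*\end{bmatrix},\qquad
    M=\begin{bmatrix}\frac1\tau\id&-K^*\\-K&\frac1\sigma\id\end{bmatrix}.
  \]
  The zeros of $A+B$ are the saddle points. Both operators are maximal monotone,
  since $B$ is a subdifferential and $A$ is a subdifferential plus a bounded
  skew linear map. By the Baillon--Haddad theorem, an $\ell$-Lipschitz gradient
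  of a convex function is $1/\ell$-co-coercive (see~\cite{BC} for these facts).
  Hence~\eqref{eq:coco} holds with $L=\operatorname{diag}(L_Q\id,L_P\id)$. For
  $w=(x,p)$ we have
  \[
    \scp{(M-\theta L)w}{w}\ge\big(\tfrac1\tau-\theta L_Q\big)\norm{x}^2
    -2\norm{K}\norm{x}\norm{p}+\big(\tfrac1\sigma-\theta L_P\big)\norm{p}^2 .
  \]
  By~\eqref{eq:steps}, $M-\theta L$ is positive definite. So $M$ is positive
  definite as well, and $M-\theta L$ dominates a positive multiple of $M$. This
  is condition (i) of Theorem~\ref{thm:main} in case (a), and
  condition~\eqref{eq:apriori} of Theorem~\ref{thm:apriori} in case (b).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In terms of the resting points $u^k$, the inertial forward-backward algorithm
becomes the one-step recursion $u^{k+1}=u^k-s_kg^k$. Inertia then adds a single
cross term to the classical Fej\'er estimate, and Young's inequality absorbs it.
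This proves the theorem of Lorenz and Pock with no second-order inequality and
no lemma on inertial sequences. The proof also needs neither the calculus of
averaged maps nor the maximality of $A+B$. It does use the bound
$\sup_k\alpha_k<1$ to keep the weights $s_k$ bounded. Like the original theorem,
it makes no claim about the case $\alpha_k\to1$.

\end{document}
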